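# Deciding Finite Sets with Cardinalities, Intervals, Presburger Selection, Domains and Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Cristiá and Rossi introduced $\mathcal L_{[\,]}$, the quantifier-free theory of hereditarily finite sets with cardinality constraints and integer intervals with variable limits. We prove that it remains decidable when tuples and three constraints are added together:

- selection of integer tuples by a Presburger formula with integer parameters;
- the domain operator, which deletes the last component of a tuple;
- dominance, which compares two sets of integer tuples rank by rank.

Satisfiability in this language is Ackermann-complete. With selection as the only new constraint, and quantifier-free selection formulas, it is in NEXPTIME, matching a lower bound of Cantone. Adding the range operator, or two nested restricted quantifiers, makes the language undecidable. A Presburger family of finite sets can be added as a term, preserving decidability, exactly when its cardinality is Presburger-definable.

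## 1 Introduction

Proof obligations arising from set-based specifications combine sets, cardinalities, arithmetic and relations. The main theorem of Cristiá and Rossi [9] concerns the decidability of $\mathcal L_{[\,]}$, which covers the first three. There, arithmetic constrains the elements of a set through intervals $[k,m]$. They propose the domain operator, and hence arrays, as the next step.

Several decidable logics go beyond plain cardinality constraints. They add an order on elements [20], weak monadic second-order properties [19], counting over integer arrays [1], or inequalities $z\le xy$ [16]. We define one language, $\mathcal L_{\rm tup}$, that contains $\mathcal L_{[\,]}$ and has all these capabilities over the integers. It also handles relations of any arity that are confined to parametric Presburger regions and whose cardinalities and domains are constrained simultaneously. To our knowledge, no decision procedure was known for this combination.

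We prove three results.

1. Satisfiability for $\mathcal L_{\rm tup}$ is decidable and Ackermann-complete (Theorems 4 and 5). Selection and dominance inspect only tuples of integers, and the domain operator deletes only the last component. The constraints may otherwise be combined freely, also with nested sets.
2. Without domain and dominance, and with quantifier-free selection formulas, satisfiability is NEXPTIME-complete (Theorem 6). The upper bound is new. The lower bound follows from [6].
3. Range and doubly nested restricted quantifiers each cause undecidability. We also determine which Presburger families of finite sets can be added as terms (Theorem 7).

The main idea is that a vector addition system can list a finite set of tuples in lexicographic order while evaluating arbitrary Presburger formulas on them, without zero tests.

**Structure of the paper.** Section 2 motivates the language and Section 3 defines it. Section 4 describes the solver. Section 5 proves it correct and analyzes complexity. Section 6 examines expressiveness and its limits. Sections 7 and 8 discuss related work and conclusions. Appendix A contains two longer proofs.

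## 2 Motivation

The starting point of [9] is that an interval is determined by an inclusion and a cardinality:
$$A=[k,m]\iff A\subseteq[k,m]\ \wedge\ |A|\ge m-k+1. \tag{1}$$
It is natural to replace the interval in the inclusion by any region defined in linear arithmetic. For example,
$$n\ge 0\ \wedge\ G\subseteq\{(i,j):1\le i<j\le n\}\ \wedge\ |G|>10n$$
describes a graph of average degree above 20. It is satisfiable exactly when $n\ge22$, because the region has $n(n-1)/2$ points. The usual translation into cardinalities of Venn regions therefore leaves linear arithmetic. If $\operatorname{dom}G$ is also constrained, it further matters which rows of the region are used.

**Remark 1.** Our proofs do not use the solver of [9]. As we read it, Algorithm 1 there minimizes the sum of the cardinalities while ignoring inclusions in intervals, and then tests only the minimizers. This is incomplete. For
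$$A\subseteq[1,n]\ \wedge\ size(A,m)\ \wedge\ 1\le m\ \wedge\ n\le 2m-2,$$
the only minimizer is $m=1$, and it fails. Yet $A=\{1,2\}$, $m=n=2$ is a solution. The decidability of $\mathcal L_{[\,]}$ does hold, as a special case of Theorem 4.

## 3 $\mathcal L_{\rm tup}$: a language for sets of tuples

A *Presburger formula* is a first-order formula over $\mathbb Z$ with atoms $f\ge0$ and $f\equiv0\pmod\mu$. Here $f$ is affine with integer coefficients and $\mu$ is a constant. A *linear set* has the form $b+\mathbb Nw_1+\dots+\mathbb Nw_k$, with integer base $b$ and periods $w_i$.

Presburger formulas admit quantifier elimination, and they define exactly the finite unions of linear sets [15]. The corresponding conversions are primitive recursive.

### 3.1 Syntax

The language $\mathcal L_{[\,]}$ has variables of three sorts: integers, ur-elements and sets. Integer terms are linear. Ur-terms are built from free function symbols. Set terms are variables, $\emptyset$, $\{e\sqcup A\}$ and $[k,m]$. The constraints are $=$, $\ne$, $\in$, $\notin$, $\le$, $un(A,B,C)$, $A\parallel B$ and $size(A,k)$.

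**Definition 1.** The language $\mathcal L_{\rm tup}$ adds tuple terms $(t_1,\dots,t_d)$, whose components have any of the three sorts. They may be used as elements and in equations. It also adds the constraints
$$sel_\varphi(A,B),\qquad dom_d(A,B)\ \ (d\ge2),\qquad A\preceq_d B\ \ (d\ge1).$$
The *filter* $\varphi(x_1,\dots,x_d;y)$ is a Presburger formula. Its *arity* is $d\ge1$, the $x_i$ are bound, and $y$ lists integer variables of the surrounding formula. Formulas are built from constraints with $\wedge$, $\vee$ and $\neg$.

Arities are written in unary and all other numbers in binary.

### 3.2 Semantics

The universe is defined inductively. An *item* is an integer, an ur-element, or a finite set of tuples. A *tuple* is a nonempty finite sequence of items, and a tuple of length one is identified with its item.

We take ur-elements to be ground terms over a signature with infinitely many constants. The proofs use only that conjunctions of equations and disequations between ur-terms are decidable in NP.

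The term $\{e\sqcup A\}$ denotes $\{e\}\cup A$, and $[k,m]$ denotes $\{i\in\mathbb Z:k\le i\le m\}$. The constraints $un(A,B,C)$, $A\parallel B$ and $size(A,k)$ mean $C=A\cup B$, $A\cap B=\emptyset$ and $|A|=k$.

**Definition 2.** Order $\mathbb Z^d$ lexicographically.

- $sel_\varphi(A,B)$ means $B=\{x\in A\cap\mathbb Z^d:\varphi(x;y)\}$.
- $dom_d(A,B)$ means $B=\{(a_1,\dots,a_{d-1}):(a_1,\dots,a_d)\in A\}$.
- $A\preceq_dB$ means that, for every $t\in\mathbb Z^d$,
$$|\{x\in A\cap\mathbb Z^d:x\le t\}|\ \ge\ |\{x\in B\cap\mathbb Z^d:x\le t\}|.$$

For $A,B\subseteq\mathbb Z^d$, dominance says that $|A|\ge|B|$ and that, for each $i\le|B|$, the $i$-th smallest element of $A$ is at most that of $B$.

The larger universe does not affect satisfiability of $\mathcal L_{[\,]}$ formulas. In a solution, the finitely many tuples of length at least two can be replaced hereditarily by singletons of distinct fresh integers.

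### 3.3 Derived constraints

We write $A\subseteq B$ for $un(A,B,B)$. We use unions, cardinalities, selections and domains as terms, naming their values by fresh variables. The constraint $sel_\varphi(A,A)$ is a restricted universal quantifier: every element of $A$ is an integer tuple satisfying $\varphi$.

Call a conjunction *basic* if each conjunct is one of the following:

- a linear inequality;
- an equation $u=f(u_1,\dots,u_k)$ on ur-variables;
- an equation $X=\{(v_1,\dots,v_d)\}$ on variables;
- a constraint $un$, $\parallel$, $size$, $sel$, $dom$ or $\preceq$ on variables.

Satisfiability reduces to that of basic conjunctions in nondeterministic polynomial time. First push negations inward and choose one side of each disjunction.

The constraints $un$, $size$, $sel$ and $dom$ are graphs of total functions, so their negations need only a fresh variable and $\ne$. The negation of $A\parallel B$ is $|A\cup B|<|A|+|B|$. The negation of $A\preceq_dB$ compares the sizes of two selections by $x\le t$, for fresh integer variables $t$.

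Next, replace $e=e'$ and $e\ne e'$ by $e\in\{e'\}$ and $e\notin\{e'\}$. Replace $e\in A$ and $e\notin A$ by $\{e\}\subseteq A$ and $\{e\}\parallel A$. Finally, name all subterms. The empty set is defined by $X\parallel X$. Intervals are defined by (1), with the inclusion written as a selection.

These steps introduce no $dom$, no $\preceq$, and only quantifier-free filters.

## 4 $\mathcal{SAT}_{\rm tup}$: a solving procedure for $\mathcal L_{\rm tup}$

### 4.1 The solver

A *vector addition system with states* (VASS) is a finite automaton whose transitions add fixed integer vectors to counters that must remain nonnegative. Its *reachability problem* asks for a run from a given state with all counters zero to another given state with all counters zero. This problem is decidable [25] and Ackermann-complete under primitive recursive reductions [12, 22, 23].

The solver has three stages.

1. Turn the input into finitely many *flat* formulas, which speak only about integer tuples.
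2. Turn each flat formula into finitely many *convex nets*.
3. Answer "satisfiable" if some net has an accepting run. This is tested by VASS reachability.

### 4.2 Flattening

Let $\Psi$ be basic, and let $r\ge1$ bound its arities and tuple lengths. Write $\mathbb Z^{\le r}=\mathbb Z\cup\dots\cup\mathbb Z^r$. A *flat formula* is a basic conjunction without ur-equations or singleton equations. A *flat solution* assigns finite subsets of $\mathbb Z^{\le r}$ to its set variables.

Guess a surjection $\nu$ from the set variables and ur-variables of $\Psi$ onto $\{1,\dots,s\}$, giving different numbers to variables of different sorts. Reject the guess unless the ur-equations have a solution in which two ur-variables are equal exactly when their numbers are.

Put $\hat v=2v$ for an integer variable, and $\hat v=2\nu(v)+1$ for any other variable. Obtain $\Psi_\nu$ as follows.

- **(F1)** Delete the ur-equations.
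- **(F2)** Replace each filter $\varphi(x;y)$ by "all $x_i$ are even and $\varphi(x/2;y)$", clearing denominators in its atoms.
- **(F3)** Replace $X=\{(v_1,\dots,v_d)\}$ by $sel_{x=(\hat v_1,\dots,\hat v_d)}(X,X)\wedge|X|=1$.
- **(F4)** In each $A\preceq_dB$, replace both sets by their selections of the $d$-tuples with all components even.
- **(F5)** For set variables $X,Y$ of $\Psi$, add $un(X,X,Y)$ if $\nu(X)=\nu(Y)$, and $2|X\cup Y|>|X|+|Y|$ otherwise. These say $X=Y$ and $X\ne Y$, respectively.
- **(F6)** For each set variable $X$ of $\Psi$, require that no tuple in $X$ has a component $2j+1$ with $\nu(X)\le j\le s$. This takes one empty selection for each length $d\le r$.

### 4.3 Convex nets

**Definition 3.** A *convex net* consists of:

- a finite set $Q$ of states and a modulus $\mu\ge1$;
- a set $K\subseteq\mathbb Z^m$ defined by a conjunction of linear inequalities;
- finitely many transitions $(q,S,E,q')$, each carrying a letter, where $S\subseteq\mathbb Z^m$ is Presburger-definable and $E\subseteq(\mathbb Z/\mu\mathbb Z)^m$;
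- Presburger-definable sets of initial and final configurations in $Q\times K$.

The transition $(q,S,E,q')$ leads from $(q,u)$ to $(q',u')$ when $u,u'\in K$, $u'-u\in S$ and $u'\bmod\mu\in E$. A run from an initial to a final configuration is *accepting*.

All states share the same $K$. A transition can test a displacement and a residue, but it cannot test an inequality on $u$.

### 4.4 Cells and samples

Fix a flat formula with integer variables $y=(y_1,\dots,y_n)$, and eliminate the quantifiers from its filters. Let $\mu_0$ be a common multiple of their moduli. Let $F$ consist of $x_1,\dots,x_r$ and the affine forms occurring in their inequalities.

The *level* of a form is the largest $j$ such that $x_j$ occurs in it, or $0$ if there is none. A form of level $j\ge1$ can be written $a(x_j-\theta)$, where $\theta$ is a rational affine form in $y,x_1,\dots,x_{j-1}$. Call $\theta$ a *$j$-root*. For $j=r,r-1,\dots,1$ in turn, add to $F$ all differences of $j$-roots.

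A *cell of level $j$* is a nonempty subset of $\mathbb Q^{n+j}$ obtained by prescribing the sign ($<0$, $=0$ or $>0$) of every form in $F$ of level at most $j$.

On a cell $C$ of level $j-1$, the $j$-roots have a fixed order. Let $\theta_1<\dots<\theta_k$ be the distinct ones. The cells of level $j$ above $C$ are given by
$$x_j<\theta_1,\quad x_j=\theta_1,\quad\theta_1<x_j<\theta_2,\quad\dots,\quad x_j=\theta_k,\quad x_j>\theta_k. \tag{2}$$
These are the *children* of $C$, ordered as listed. For a cell $C$ of level $j$, write $C_0,C_1,\dots,C_j=C$ for its chain of ancestors.

Choose an even $N>0$ such that $(N/2)\theta$ has integer coefficients, including the constant term, for every root $\theta$.

**Definition 4.** Fix a cell $C_0$ of level $0$. A *sample* over $C_0$ is an integer vector consisting of $y\in C_0$ and one coordinate $p_C$ for each proper descendant $C$ of $C_0$. For each such $C$, of level $j$, it must satisfy
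$$(y,\operatorname{pt}(C))\in C,\qquad\text{where }\operatorname{pt}(C)=\big(p_{C_1}/N,\ p_{C_2}/N^2,\ \dots,\ p_{C_j}/N^j\big).$$

A sample holds a point in every descendant cell at once. Its definition therefore contains no disjunction. After clearing denominators and replacing $f>0$ by $f\ge1$, the samples are the integer solutions of a conjunction of linear inequalities.

### 4.5 The scanning net

The *label* of $x\in\mathbb Z^j$ under $y$ is $(j,\Lambda)$, where $\Lambda$ is the set of filters of arity $j$ that hold at $(x;y)$.

For each cell $C_0$ of level $0$ we define a *scanning net*. Its set $K$ is the set of samples over $C_0$, and its modulus is $\mu_0N^r$. Its states are $C_0$ and its descendants. The initial configurations are those with state $C_0$, and every configuration is final.

Let $C$ have level $i\ge0$ and let $C'$ have level $j\ge1$. A step from $C$ to $C'$ reading $(j,\Lambda)$ is allowed under these conditions.

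- **(T1)** We have $j\le i+1$ and $C'_{j-1}=C_{j-1}$. The coordinates $y,p_{C_1},\dots,p_{C_{j-1}}$ do not change.
- **(T2)** If $j\le i$, then either $C_j$ is an earlier sibling of $C'$, or $C_j=C'$ and $p_{C'}$ strictly increases.
- **(T3)** After the step, $\operatorname{pt}(C')$ is integral and has label $(j,\Lambda)$.

The sample may otherwise change freely.

Conditions (T1) and (T2) concern only states and displacements. Condition (T3) is a residue test. Indeed, $C'$ determines all inequalities in the filters of arity $j$, while residues modulo $\mu_0N^r$ determine integrality and all congruences. So this is a convex net.

### 4.6 Checking the constraints

Extend each letter to $(j,\Lambda,\tau)$, where $\tau$ is a guessed set of set variables. It records which sets contain the current tuple. Take the product with a finite automaton that checks the following regular conditions at every position.

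- **(C1)** For $un(X,Y,Z)$: $Z\in\tau$ iff $X\in\tau$ or $Y\in\tau$. For $X\parallel Y$: $\{X,Y\}\not\subseteq\tau$. For $sel_\varphi(A,B)$: $B\in\tau$ iff $A\in\tau$ and $\varphi\in\Lambda$.
- **(C2)** For $dom_d(A,B)$: $B\in\tau$ iff $j=d-1$ and the maximal block of immediately following letters of length at least $d$ contains a letter of length $d$ marked $A$. Here the *length* of a letter is its first component.

Then add coordinates, all initially zero.

- **(C3)** For $size(X,k)$, a coordinate counts the letters marked $X$. Final configurations require it to equal $k$. They also require the linear inequalities of the formula to hold for $y$.
- **(C4)** For $A\preceq_dB$, a coordinate holds the number of letters of length $d$ marked $A$, minus the number of those marked $B$. Add its nonnegativity to the inequalities defining $K$.

The resulting convex nets, one for each $C_0$, are the *nets of the flat formula*.

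## 5 $\mathcal{SAT}_{\rm tup}$ decides $\mathcal L_{\rm tup}$

**Theorem 1 (Equisatisfiability).** *A basic conjunction $\Psi$ is satisfiable iff $\Psi_\nu$ has a flat solution for some guess $\nu$ that is not rejected.*

*Proof.* Take a solution of $\Psi$. Give integers and ur-elements rank $0$. Give a set the least positive rank exceeding the ranks of all components of its elements. Number the distinct values of the set variables and ur-variables in nondecreasing order of rank. This defines $\nu$.

Define $h(m)=2m$ on integers, and send the $j$-th numbered value to $2j+1$. Among the elements of the sets in the solution, and their components, there are finitely many other non-integer items and finitely many tuples longer than $r$. Send these to distinct unused odd integers. Extend $h$ componentwise to tuples of length at most $r$.

Assign $h[X]$ to each set variable $X$, and keep the integer values. Since $h$ is injective, it preserves unions, disjointness and sizes, and (F5) holds. For $2\le d\le r$, the $d$-tuples of $h[X]$ are exactly the componentwise images of the $d$-tuples of $X$. Hence $dom_d$ is preserved.

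The all-even tuples of $h[X]$ are exactly the doubles of the integer tuples of $X$. This gives (F2) and (F4), and (F3) is immediate. Finally, a numbered component of an element of $X$ has smaller rank than $X$, so it has a smaller number. This gives (F6).

Conversely, take a flat solution of $\Psi_\nu$. Define a map $g$ from $\mathbb Z$ to items, acting componentwise on tuples:

1. $g(2m)=m$.
2. If $j$ numbers an ur-variable, $g(2j+1)$ is its value in the solution of the ur-equations required in Section 4.2.
3. If $c$ is odd and $c\notin\{3,5,\dots,2s+1\}$, then $g(c)=\{(c,\dots,c)\}$, where the tuple has length $r+1$.
4. If $j=\nu(X)$ for a set variable $X$, then $g(2j+1)=g[X]$.

Clause 4 is a recursion on $j$ by (F6), and it is independent of the choice of $X$ by (F5).

The map defined by clauses 1–3 is injective, and each step of the recursion keeps it so. Indeed, $g[X]$ is a set without tuples of length $r+1$, so it differs from all values in clauses 1–3. If $g[X]=g[Y]$ with $\nu(Y)<\nu(X)$, injectivity so far gives $X=Y$, contrary to (F5).

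Assign $g(\hat v)$ to every variable $v$ of $\Psi$. The ur-equations and singleton equations hold by construction. The map $g$ is injective and componentwise, so $un$, $\parallel$, $size$ and $dom$ hold. The integer tuples of $g[X]$ are the halves of the all-even tuples of $X$, so $sel$ and $\preceq$ hold. ∎

A *tree* is a finite subset of $\mathbb Z^{\le r}$ closed under nonempty prefixes. List it lexicographically, with each tuple before its extensions. Its *trace* under $y$ is the resulting word of labels.

**Lemma 1 (Scanning).** *Let $y\in C_0\cap\mathbb Z^n$. The words accepted by the scanning net of $C_0$ along runs with parameter $y$ are exactly the traces of trees under $y$.*

*Proof.* We start with two facts.

*(a) Let $x\in\mathbb Z^j$ with $0\le j\le r$, and let $C$ be the cell of $(y,x)$. Some sample with parameter $y$ has $\operatorname{pt}(C)=x$.*

Set $p_{C_h}=N^hx_h$ for $1\le h\le j$. Choose the remaining coordinates by increasing level. Suppose a cell of level $h-1$ already has its point. The coordinates of that point lie in $N^{-(h-1)}\mathbb Z$, so each $h$-root takes a value in $2N^{-h}\mathbb Z$ there.

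Hence the roots, the midpoints of consecutive roots, $\theta_1-1$ and $\theta_k+1$ all lie in $N^{-h}\mathbb Z$. By (2), they supply a point for every child that still needs one.

*(b) A sequence $x^1,\dots,x^L$ in $\mathbb Z^{\le r}$ is the listing of a tree iff, with $x^0$ the empty sequence, all consecutive members $x,x'$, of lengths $i,j$, satisfy*
$$j\le i+1,\qquad x'_h=x_h\ \text{ for }h<j,\qquad x'_j>x_j\ \text{ if }j\le i. \tag{3}$$

If (3) holds, the sequence increases, and every proper prefix of $x'$ is a prefix of $x$. Closure under prefixes follows by induction. Conversely, in the listing of a tree, the prefix $\pi$ of $x'$ of length $j-1$ satisfies $\pi\le x<x'$. Thus $\pi$ is a prefix of $x$, and (3) follows.

Now take a run. Let $x^t$ be the point of the current state after step $t$. By (T3), it is integral and the letter read is its label. Condition (T1) gives the first two parts of (3). Condition (T2) gives the third, because siblings are ordered by (2) above a common point. By (b), the word read is a trace.

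Conversely, take the listing of a tree. For each $t\ge0$, use the cell of $(y,x^t)$ as the state, and choose a sample through $x^t$ by (a). Consecutive tuples share their first $j-1$ components. They therefore share the corresponding cells and the coordinates $p_{C_h}=N^hx_h$, which gives (T1). The last part of (3) gives (T2), and (T3) holds by construction. ∎

**Theorem 2 (Soundness and completeness).** *A flat formula has a flat solution iff one of its nets has an accepting run.*

*Proof.* A tree with a marking $\tau$ defines finite sets $X=\{x:X\in\tau(x)\}$. Every flat assignment arises in this way: take the tree of all nonempty prefixes of elements of the assigned sets.

Consider the marked trace. Condition (C1) expresses the union, disjointness and selection constraints. The proper extensions of a tuple of length $d-1$ form exactly the maximal block after it of tuples of length at least $d$. Hence (C2) expresses the domain constraints.

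Each tuple is listed once, so (C3) expresses the size and integer constraints. The tuples of length $d$ appear in lexicographic order. Thus the coordinate in (C4) stays nonnegative exactly when $A\preceq_dB$.

Every $y\in\mathbb Z^n$ lies in some cell of level $0$, so Lemma 1 completes the proof. ∎

**Theorem 3 (Reduction to VASS).** *The existence of an accepting run in a convex net reduces primitive recursively to VASS reachability.*

*Proof.* Write $K=\{u\in\mathbb Z^m:Gu\ge a\}$, with $G$ and $a$ integral. Represent $u$ by nonnegative counters $(Gu-a,u^+,u^-)$ with $u=u^+-u^-$. Keep $u\bmod\mu$ in the state.

To add a constant vector $\delta$ to $u$, add $(G\delta,\max(\delta,0),\max(-\delta,0))$ to the counters and update the residue. This is possible exactly when $u+\delta\in K$.

Consider a transition $(q,S,E,q')$. Partition $S$ according to which entries of $G\delta$ are negative, and write each part as a finite union of linear sets. For each such set $b+\sum_j\mathbb Nw_j$, the VASS may add $b$, then add periods $w_j$ any number of times, and finally check $E$. Every completed passage of this kind is a step of the net.

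For the converse, fix one of these linear sets and a row $G_i$. If $G_i\delta\ge0$ throughout the set, then $G_ib\ge0$ and all $G_iw_j\ge0$. If $G_i\delta<0$ throughout, then $G_ib<0$ and all $G_iw_j\le0$. So each entry of $Gu-a$ changes monotonically during the passage. If it is nonnegative at both ends, it is nonnegative throughout. Every step of the net can therefore be simulated.

For each state and residue, the counter vectors representing initial configurations form a Presburger set of nonnegative vectors. This set is a finite union of linear sets with nonnegative bases and periods. The VASS generates exactly these vectors from zero. In the same way, it can finish by subtracting a representation of a final configuration with the current state and residue. It can reach zero in this way exactly from representations of final configurations. ∎

**Theorem 4 (Decidability).** *$\mathcal{SAT}_{\rm tup}$ terminates on every $\mathcal L_{\rm tup}$ formula and decides its satisfiability.*

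*Proof.* Sections 3.3 and 4 produce finitely many nets. By Theorems 1 and 2, the formula is satisfiable iff one of them has an accepting run. Theorem 3 and [25] decide this. ∎

### 5.1 Complexity

**Theorem 5.** *Satisfiability for $\mathcal L_{\rm tup}$ is Ackermann-complete under primitive recursive reductions.*

*Proof.* All the constructions above are primitive recursive, so the upper bound follows from [23].

For hardness, take a VASS reachability instance. By subdividing transitions, assume that there are no self-loops and that all effects have entries in $\{-1,0,1\}$.

Add one counter for each state. A transition from $q$ to $q'$ now also decrements $q$ and increments $q'$. Add a transition *start* that increments the source state and a transition *stop* that decrements the target state.

The instance is positive iff some sequence of transitions uses *start* exactly once, keeps all counters nonnegative, and leads from zero to zero. Indeed, such a sequence must begin with *start* and end with its only *stop*. In between, exactly one state counter is $1$ and the others are $0$.

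Introduce pairwise disjoint sets of integers $X_t$, one for each transition $t$, with $|X_{start}|=1$. For each counter $c$, let $I_c$ be the union of the $X_t$ such that $t$ increments $c$. Define $O_c$ likewise for decrements. Require
$$I_c\preceq_1O_c\ \wedge\ |I_c|=|O_c|.$$
Read $X_t$ as the set of times at which $t$ fires. The solutions then describe exactly the required sequences, and hardness follows from [12, 22]. ∎

**Theorem 6.** *Satisfiability is NEXPTIME-complete for $\mathcal L_{\rm tup}$ formulas that contain no $dom$, no $\preceq$, and only quantifier-free filters. The arities are part of the input.*

The proof is in Appendix A.1.

## 6 Expressiveness of $\mathcal L_{\rm tup}$ and its limits

### 6.1 Functions and arrays

Write $\operatorname{dom}$ for the operator given by $dom_2$. A set $F$ is a function exactly when $|F|=|\operatorname{dom}F|$. The array predicate proposed at the end of [9] becomes
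$$0<n\ \wedge\ |F|=n\ \wedge\ \operatorname{dom}F=[1,n].$$
The entries may be integers, ur-elements or sets.

The restriction $S$ of a function $F$ to an arbitrary set $D$ is defined by
$$un(S,S',F)\ \wedge\ \operatorname{dom}S\subseteq D\ \wedge\ \operatorname{dom}S'\parallel D.$$
Taking $D=\operatorname{dom}G$, the set $S'\cup G$ is $F$ overridden by the function $G$.

### 6.2 Counting over arrays

Represent integer arrays $a_1,\dots,a_s$ of length $n$ by one table $T\subseteq\mathbb Z^{1+s}$. Require that $|T|=n$ and that deleting the last component $s$ times yields $[0,n-1]$.

The number of indices $i$ satisfying $\varphi(i,a_1(i),\dots,a_s(i);y)$ is then the size of a selection from $T$. This covers the E-flat formulas of [1], through the normal form in Lemma 1 of that paper.

### 6.3 Successor and automata

Let $E$ and $O$ be the even and odd elements of $[2l,2h+1]$. For $A\subseteq E$ and $B\subseteq O$,
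$$B=A+1\iff A\preceq_1B\ \wedge\ (E\setminus A)\preceq_1(O\setminus B).$$
The forward direction is clear. For the converse, $E$ and $O$ have equally many elements up to any odd $t$. Both dominance inequalities are therefore equalities at $t$, which forces $B=A+1$.

Odd elements are shifted in the same way. So successor on finite sets of integers is definable, and with it the runs of finite automata. Hence $\mathcal L_{\rm tup}$ expresses any formula of weak monadic second-order logic of one successor, conjoined with linear constraints on the sizes of its free set variables, as in [19].

### 6.4 Limits

**Theorem 7.** *Satisfiability becomes undecidable if $\mathcal L_{\rm tup}$ is extended by either of the following:*

- *(a) the range of a binary relation;*
- *(b) constraints $\forall u\in A\ \forall v\in B:\psi$, where $u,v$ are integers or integer pairs and $\psi$ is a Boolean combination of order comparisons between their components.*

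*Moreover:*

- *(c) Fix a Presburger family $P(y)=\{x\in\mathbb Z^d:\varphi(x;y)\}$ that is finite for every $y\in\mathbb Z^n$. Adding $P(y)$ as a set term preserves decidability iff the function $y\mapsto|P(y)|$ is Presburger-definable.*

The proof is in Appendix A.2. For example, inclusion in a box $[1,m]\times[1,n]$ belongs to our decidable language, while equality with that box makes it undecidable.

## 7 Related Work

Quantifier-free Boolean algebra with Presburger arithmetic is NP-complete [21]. Kuncak, Piskac and Suter [20] treat ordered sets with minimum and maximum. Through (1), this already gives intervals for non-nested sets of integers. Klaedtke and Rueß [19] combine automata with cardinalities. Alberti, Ghilardi and Pagani [1] count array indices satisfying Presburger conditions. All these procedures reduce to linear arithmetic, and none counts the tuples of a general relation inside a parametric region.

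Selection without cardinality constraints is studied in [10, 26]. Habermehl and Kuske [17] count tuples in Presburger arithmetic, with constant thresholds and moduli. In $\mathcal L_{\rm tup}$, a cardinality is a variable and may itself be a parameter of a filter.

Cristiá and Rossi [11] present a solver for an array language with cardinalities and nested restricted quantifiers, but without a domain operator or general overriding. The formulas in our proof of Theorem 7(b) can be written in the grammar of their Definition 2.3. On our reading, decidability therefore cannot hold for that entire grammar.

Givan, McAllester, Witty and Kozen [16] decide linear systems with inequalities $z\le xy$ over $\mathbb N$ in NEXPTIME. Cantone [6] proves the matching lower bound. Theorem 6 extends the upper bound from rectangles to parametric polyhedra of any dimension. Its proof adapts the idea of [16] of moving along a ray on which the nonlinear bounds outgrow the linear terms.

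Several other ingredients are classical. Guessing equalities and a rank order comes from multi-level syllogistic [13]. Cells and sample points are the linear case of cylindrical decomposition [8]. Weak multiplication by Petri nets appears in [18], and matching increments with later decrements is used in [4]. The new step is to store a whole family of sample points as one point of a convex set, which gives Lemma 1.

## 8 Conclusions and Future Work

Finite sets with cardinalities and intervals remain decidable under Presburger selection of integer tuples, deletion of last components, and dominance. The full language has the complexity of VASS reachability. We have not implemented the solver.

Our Ackermann lower bound uses dominance. The exact complexity of selection and domain without dominance remains open.

## A Proofs

### A.1 Proof of Theorem 6

**Lower bound.** Cantone [6, Theorem 2] proves that satisfiability over $\mathbb N$ of linear inequalities together with constraints $z\le ab$ is NEXPTIME-hard. Such a constraint is expressed by $sel_\varphi(X,X)\wedge size(X,z)$, where $X$ is fresh and $\varphi$ is $1\le x_1\le a\wedge1\le x_2\le b$.

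**Upper bound.** We use three known results.

- **(R1)** [14, 7] Consider linear inequalities in $m$ variables whose integer coefficients and constants have at most $\beta$ bits. Their integer solutions form a finite union of linear sets whose bases and periods have entries of $O(m(\beta+\log m))$ bits.
- **(R2)** [5, 3] For a nonempty rational polytope $P\subseteq\mathbb R^e$, we have $\sum_{x\in P\cap\mathbb Z^e}\xi^x=\sum_vF_v(\xi)$. Here $v$ ranges over the vertices, and $F_v$ is the rational generating function of the integer points of the tangent cone at $v$. Each $F_v$ is a finite sum of Laurent polynomials divided by at most $e$ factors $1-\xi^a$, with $a\ne0$.
- **(R3)** [2, 3] The integer points of a rational polytope in $\mathbb R^e$ with description length $L$ can be counted in time $L^{\operatorname{poly}(e)}$.

Flattening takes nondeterministic polynomial time and stays in the fragment. So consider a flat formula of length $\ell$, with integer variables $y\in\mathbb Z^n$. Call an integer *small* if it has $2^{\ell^{O(1)}}$ bits.

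*Step 1: a counting problem.* A *region* $R$ is a length $d\le r$ together with a truth assignment to the atoms of the filters of arity $d$. For each $y$, the regions partition $\mathbb Z^{\le r}$.

For a congruence $f\equiv0\pmod\mu$, introduce a coordinate $q$. Require $f-\mu q=0$ if the atom is true, and $1\le f-\mu q\le\mu-1$ if it is false. In both cases $q$ is unique. The tuples of $R$ thus correspond bijectively to the integer points of a polyhedron
$$P_R(y)=\{x:M_Rx\le b_R(y)\}.$$
Here $M_R$ is an integer matrix and $b_R$ is an integer affine map, both of polynomial size. Let $e=\ell^{O(1)}$ bound the dimensions. Let $c_R(y)\in\mathbb N\cup\{\infty\}$ be the number of integer points of $P_R(y)$.

For each nonempty marking $\tau$ that (C1) allows in $R$, introduce a variable $z_{R,\tau}\ge0$. Write $z_R=\sum_\tau z_{R,\tau}$. The formula has a flat solution iff its linear inequalities have an integer solution together with
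$$k=\sum_R\sum_{\tau\ni X}z_{R,\tau}\quad\text{for each }size(X,k),\qquad z_R\le c_R(y)\quad\text{for each }R. \tag{4}$$
In one direction, count the tuples with each marking. In the other, choose $z_R$ distinct tuples in each region and distribute the markings among them.

We show that, if this system has a solution $(y^*,z^*)$, then it has a small one.

*Step 2: making the counts polynomial.* Let $\Sigma$ initially be the linear part of the system. If $z_R^*=0$, add $z_R=0$ to $\Sigma$.

If $z_R^*>0$ and $M_Rx\le0$ has a nonzero solution, add fresh variables describing an integer point of $P_R(y)$. One such point gives infinitely many, so the bound on $z_R$ then holds.

Call the remaining regions *active*. Their polyhedra are bounded. By Cramer's rule, for active $R$:
$$\text{if the entries of $y$ have at most $\beta\ge1$ bits, then $c_R(y)$ has at most $\beta\ell^{O(1)}$ bits.} \tag{5}$$

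Fix an active region and drop its subscript. For each set $I$ of rows forming an invertible square matrix $M_I$, put $v_I(y)=M_I^{-1}b_I(y)$. Add constraints to $\Sigma$ saying that every entry of $b(y)-Mv_I(y)$ has the same sign as at $y^*$.

Let $\Delta$ be the product of all the numbers $|\det M_I|$ over all active regions. Add $y=(y^*\bmod\Delta)+\Delta y'$, with $y'$ fresh.

For a suitable $H=2^{\ell^{O(1)}}$, the system $\Sigma$ has at most $H$ variables and inequalities, with coefficients of at most $H$ bits. There are at most $H$ regions. The given solution extends to an integer solution $u^*$ of $\Sigma$.

Take any integer solution of $\Sigma$. The signs determine which $v_I(y)$ are vertices, which of them coincide, and which rows are tight at each. Also, $v_I(y)-v_I(y^*)$ is integral. Each tangent cone at $y$ is therefore an integer translate of the corresponding cone at $y^*$. By (R2),
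$$\sum_{x\in P(y),\ x\text{ integral}}\xi^x=\sum_v\xi^{v(y)-v(y^*)}F_{v(y^*)}(\xi).$$

Substitute $\xi_i=\exp(s\gamma_i)$, where the integer vector $\gamma$ is orthogonal to none of the vectors $a$ in the denominators. The poles at $s=0$ have order at most $e$. Comparing constant terms shows that $c_R(y)=f_R(y)$ on all integer solutions of $\Sigma$, for a rational polynomial $f_R$ of degree at most $e$.

*Step 3: enforcing the affine bounds.* We construct linear sets $L_0,L_1,\dots$ of integer solutions of $\Sigma$, each containing $u^*$. Let $\beta_t\ge H$ bound the bit length of the entries of the base and periods of $L_t$. Let $V_t\subseteq\mathbb Q^n$ be the affine hull of its projection to $y$. Obtain $L_0$ from (R1).

Given $L_t$, add to $\Sigma$ equations for $V_t$. Also add $z_R\le f_R(y)$ for every active $R$ such that $f_R$ is affine on $V_t$, writing it as a linear inequality.

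These additions need coefficients of only $\beta_t\ell^{O(1)}$ bits. To see this, let $b$ and $w_i$ be the base and periods of $L_t$. Choose an affine basis of $V_t$ among the projections of $b$ and the $b+w_i$. It has at most $n+1$ points, and (5) bounds the values of $f_R$ at them. Cramer's rule gives the claimed bound.

The vector $u^*$ satisfies the enlarged system. By (R1), it lies in a linear set $L_{t+1}$ of its solutions with $\beta_{t+1}\le\beta_tH^{O(1)}$.

Since $V_{t+1}\subseteq V_t$, we have $V_{t+1}=V_t$ for some $t\le n$. Write $L_{t+1}=b+W\mathbb N^k$, with distinct columns in $W$. The entries of $b$ and $W$ have at most $\beta=H^{O(n+1)}$ bits, so they are small. The number $k\le2^{(\beta+1)H}$ is small too.

Every point of $L_{t+1}$ satisfies the bounds whose polynomials are affine on $V_t$.

*Step 4: outgrowing the other bounds.* For each remaining active region, the polynomial $\lambda\mapsto f_R(y(b+W\lambda))$ has degree at least two. This is because $\lambda\mapsto y(b+W\lambda)$ maps $\mathbb Q^k$ onto $V_{t+1}=V_t$.

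The product of the leading homogeneous parts of these polynomials is nonzero and has degree at most $eH$. It is therefore nonzero at some $w\in\{0,\dots,eH\}^k$. The entries of $Ww$ are small.

Put $u(s)=b+sWw$ and
$$g_R(s)=f_R(y(u(s)))-z_R(u(s)).$$
The first term has degree at least two and is nonnegative on $\mathbb N$, since it counts points. The second term is affine. So $g_R$ has a positive leading coefficient.

By (5), the values $g_R(0),\dots,g_R(e)$ are small integers. Newton interpolation shows that $e!\,g_R$ has small integer coefficients. Hence $g_R(s)>0$ once $s$ exceeds the sum of their absolute values. One small $s$ works for all remaining regions, and $u(s)$ is a small solution.

*Step 5: verification.* Guess a small solution, including the witness points of Step 2, and check the linear constraints. For bounded polyhedra, check the bounds in (4) using (R3). The descriptions have length $2^{\ell^{O(1)}}$ and the dimensions are $\ell^{O(1)}$, so the total time is $2^{\ell^{O(1)}}$. ∎

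### A.2 Proof of Theorem 7

By the undecidability of Hilbert's tenth problem [24], a language containing linear arithmetic is undecidable once it defines multiplication on $\mathbb N$ existentially.

Suppose translation $B=A+k$ of finite sets of integers by a variable $k$ is definable. For $k\ge1$ and $m\ge0$, we have $z=mk$ iff there are $A,B$ with
$$B=A+k,\quad|A|=m,\quad A\cup\{z\}=B\cup\{0\},\quad z\notin A,\quad0\notin B.$$
Indeed, summing the elements on both sides of the set equation gives $z=mk$. Conversely, take $A=\{0,k,\dots,(m-1)k\}$. The case $k=0$ is a separate disjunct. For (a) and (b), it thus suffices to define translation.

**(a)** Require that all elements of $R$ are integer pairs satisfying $x_2=x_1+k$. Then require that $R$ has domain $A$ and range $B$.

**(b)** Take fresh integers $l\le h$. Require that $R$ consists of $h-l+1$ pairs in $[l,h]\times[l+k,h+k]$. Require also that any two distinct pairs of $R$ are strictly ordered in the same way in both components. This forces $R=\{(x,x+k):l\le x\le h\}$.

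Next require
$$R=R_1\cup R_2,\quad A\subseteq[l,h],\quad B\cup C=[l+k,h+k],\quad|A|=|B|.$$
Finally, using two nested quantifiers each time, require that no pair in $R_2$ has its first component in $A$, and that no pair in $R_1$ has its second component in $C$.

Then $A+k\subseteq B$, and equality follows from the sizes. Conversely, if $B=A+k$, choose $[l,h]\supseteq A$ and $R_1=\{(a,a+k):a\in A\}$. Take $R_2=R\setminus R_1$ and $C=[l+k,h+k]\setminus B$.

**(c)** Suppose $|P(y)|$ is Presburger-definable. Its graph is a finite union of linear sets, so it is existentially definable in $\mathcal L_{\rm tup}$. Each term $P(y)$ can then be replaced by a fresh variable $A$ satisfying
$$sel_\varphi(A,A)\wedge|A|=|P(y)|,$$
and Theorem 4 applies.

For the converse we use the theorem of Woods [27] that Presburger counting functions are piecewise quasi-polynomial. After splitting variables by sign, it implies that $\mathbb Z^n$ is a finite union of linear sets $b+W\mathbb N^k$ on each of which $\lambda\mapsto|P(b+W\lambda)|$ is a rational polynomial.

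If all these polynomials have degree at most one, then $|P(y)|$ is Presburger-definable. Otherwise, take one of degree $e\ge2$, and choose $w\in\mathbb N^k$ at which its leading homogeneous part is nonzero. Then
$$g(t)=|P(b+tWw)|$$
is a polynomial of degree $e$ whose graph on $\mathbb N$ is definable in the extension.

Its $(e-2)$-th forward difference is a quadratic polynomial and an integer combination of $g(t),\dots,g(t+e-2)$. Clearing denominators and subtracting the affine part defines squaring. The identity $2ab=(a+b)^2-a^2-b^2$ then defines multiplication. ∎
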